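# Hull-Based Classification on the Sphere: The Curse Is in the Number of Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Conservative Hull-based Classifier (CHC) of Réveillard et al. (2025) answers a query only if it lies in the convex hull of earlier queries from one class, and otherwise pays an expert. Random hulls usually need exponentially many points to capture any mass, so CHC has been regarded as a low-dimensional method. We ask how it behaves on the unit sphere when the number of labels $N$ is at most the dimension $d$, a case that the existing analysis excludes. For fixed $N$, its regret is polynomial in $d$. For Voronoi classes with fixed, affinely independent seeds, the regret is linear until round $\Delta=d^{(N+1)/2}$ and of order $\Delta(1+\log(T/\Delta))^{N-1}$ afterwards. These matching bounds hold for all $d$ and $T$, and for the normalization of any isotropic log-concave vector. For uniform queries, we find the exact constant as $d\to\infty$. For a growing number $N\le d$ of equidistant seeds, we locate a sharp threshold at which CHC stops needing the expert. It is always subexponential in $d$, and equals $\exp\big((\tfrac12+o(1))\,d\log\log d/\log d\big)$ when $N=d$.

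---

A system that labels a stream of embedded queries can either consult a costly expert or answer on its own. If the classes are convex, it can safely answer any query that falls in the hull of queries already known to share a label. This is the CHC algorithm of Réveillard et al. (2025). They bound its regret for fixed $d$ as $T\to\infty$. From results on the volume of random polytopes, they argue that it only becomes useful once $T$ is exponential in $d$.

On the sphere, their analysis requires each class to lie in an open half-sphere, which forces $N>d$. Text embeddings often violate this condition. Their main experiment has $N=1103$ and $d=4096$, and their synthetic experiments have $N=5$ and $d$ up to $50$. When $N\le d$, every Voronoi cell contains a great subsphere, made of directions that do not affect the label. This leads to our question: *What does a hull classifier pay for the dimensions that do not affect the label?* We give three answers.

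**a. Polynomial Regret** If the labels depend on $k$ directions, CHC starts to learn at round $d^{1+k/2}$. Theorem 3.1 determines its regret up to factors independent of $d$ and $T$. It covers bounded densities on the sphere, Gaussian mixtures with bounded means, and normalized centered log-concave vectors. The algorithm is unchanged and does not know the relevant directions.

**b. Exact Constants** For uniform queries in high dimension, a query enters its hull at an asymptotically deterministic time, inversely proportional to the product of its margins. This gives the exact asymptotic regret, uniformly in $T$ (Theorem 3.3).

**c. Many Labels** For equidistant seeds, we find the logarithm of the learning time to first order whenever $N\to\infty$ and $N\le d$. It is always $o(d)$ (Theorem 3.4).

## 1 RELATED WORK

**Random hulls in half-spheres and wedges.** Bárány et al. (2017) and Kabluchko et al. (2019) showed that the hull of $n$ uniform points in a half-sphere has boundedly many expected faces as $n\to\infty$. Besau et al. (2022) found $\log n$ growth for the facets in an intersection of two orthogonal half-spheres, and conjectured $\log^{k-1}n$ for $k$ half-spheres. They fix $d$ and do not determine how their constant grows with it.

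The closest work is Kabluchko (2021). His results show that the limiting vertex number in the half-sphere is asymptotic to $\sqrt{2\pi/3}\,d^{3/2}$. This corresponds to our problem with two labels and uniform queries, with $n\to\infty$ taken before $d\to\infty$. His Theorem 1.5 also gives order $d^{1+k/2}$ vertices for the hull of a Poisson process of intensity $\|x\|^{-d-k}$, with constant $k^kB_k$ in the notation of Section 3.2. Our exponent and constant have thus appeared in a related model. His proofs use exact formulas for rotation-invariant laws. We treat hulls inside polyhedral cells, at every sample size, for general distributions, and with $k$ allowed to grow.

**Volume thresholds.** Filling the solid cube takes about $2.14^d$ uniform points (Dyer et al., 1992). See Frieze et al. (2020) for the simplex and Chakraborti et al. (2021) for general exponential lower bounds. At the other extreme, about $2d$ symmetric random vectors positively span $\mathbb R^d$ (Wendel, 1962). Our cells lie between these two cases. Like Dyer et al., we study thresholds through halfspace depth and exponential tilting.

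**Active learning.** For homogeneous halfspaces, the CAL algorithm (Cohn et al., 1994) uses at most $d^{3/2}$ labels up to logarithmic factors, under uniform or log-concave distributions (Hanneke, 2014; Balcan and Long, 2013). Our upper exponent for $N=2$ is therefore familiar. Our bounds describe CHC itself, and we make no claim of minimax optimality.

## 2 MODEL AND OBJECTIVES

### 2.1 Online Classification and Learning Time

We use the model of Réveillard et al. (2025). Queries $q_1,q_2,\dots$ are drawn i.i.d. from a law $\mu$ on $\mathcal S^{d-1}$. The label of a query is the index of the unknown cell $\mathcal C_1,\dots,\mathcal C_N$ that contains it. A correct guess earns $\beta$. An expert call reveals the label and earns $\alpha<\beta$.

Write $\operatorname{pos}A$ for the set of nonnegative combinations of $A$. CHC guesses $i$ if the query lies in the positive hull of the queries that the expert has labeled $i$. If there is no such $i$, it calls the expert. It never errs, so its regret $R(T)$ is $\beta-\alpha$ times the expected number of calls in $T$ rounds.

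For a vector $x$ whose direction is interior to $\mathcal C_i$, define its **learning time**
$$\tau(x)=\min\big\{n:\ x\in\operatorname{pos}\{q_l: l\le n,\ q_l\in\mathcal C_i\}\big\}.$$
A guessed query already belongs to its hull, so the hulls of CHC are those of all past queries. Let $p_n$ be the probability of a call in round $n+1$. For an independent $q\sim\mu$,
$$p_n=\mathbb P(\tau(q)>n),\qquad R(T)=(\beta-\alpha)\sum_{n=0}^{T-1}p_n=(\beta-\alpha)\,\mathbb E\min\{T,\tau(q)\}.\tag{1}$$

### 2.2 Notation and Assumptions

We write $g$ for a standard normal variable, with density $\varphi$ and distribution function $\Phi$. For $t\in\mathbb R^k$, let $\Pi(t)=t_1\cdots t_k$.

**Assumption 2.1 (Cells of rank $k$).** After a rotation, $\mathbb R^d=\mathbb R^k\times\mathbb R^m$ with $k,m\ge1$, and $\mathcal C_i=\mathcal S^{d-1}\cap(K_i\times\mathbb R^m)$. The $K_i$ are pointed polyhedral cones with nonempty, disjoint interiors, and they cover $\mathbb R^k$.

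Each $K_i$ is cut out by $N-1$ hyperplanes separating it from the other cones, so $k\le N-1$. The Voronoi partition of any $2\le N\le d$ distinct seeds $s_i\in\mathcal S^{d-1}$ satisfies the assumption, with $\mathbb R^k$ the span of the differences $s_i-s_j$. Affinely independent seeds give $k=N-1$.

**Assumption 2.2 (Regular queries).** We have $q_n=X_n/\|X_n\|$, where the $X_n=(Z_n,Y_n)$ are i.i.d. copies of a vector $X=(Z,Y)\in\mathbb R^k\times\mathbb R^m$ with density $f$. For some $\eta\in(0,1)$:

(i) for every unit vector $\xi\in\mathbb R^m$, the density $f_\xi$ of $(Z,\langle Y,\xi\rangle)$ satisfies
$$\eta\,\mathbf 1\{\|v\|\le\eta\}\le f_\xi(v)\le\eta^{-1}e^{-\eta\|v\|}\quad\text{for a.e. }v\in\mathbb R^{k+1};$$

(ii) $f\le\eta^{-d}$.

In each of the following examples, $\eta$ does not depend on $d$.

- **Bounded densities.** The density of $\mu$ relative to the uniform probability lies between two positive constants. Take $X$ to be $q$ times an independent $\chi_d$ radius.
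- **Gaussian mixtures.** $X$ is a mixture of Gaussians with identity covariance and means of bounded norm.
- **Isotropic log-concave vectors.** Their marginals are again isotropic and log-concave. The lower bound in (i) follows from Lovász and Vempala (2007, Theorem 5.14), and the upper bound from Kim and Samworth (2016, Theorem 2). Condition (ii) is the slicing theorem of Klartag and Lehec (2025), which states that $f\le C^d$ for a universal $C$. Here $\eta$ depends only on $k$.

## 3 REGRET GUARANTEES

Throughout, let $\Delta=d^{1+k/2}$.

### 3.1 Matching Bounds in Every Dimension

Define
$$\omega(\varepsilon)=\operatorname{vol}\{t\in[0,1]^k:\Pi(t)<\varepsilon\},\qquad \Psi(T)=\int_{[0,1]^k}\min\Big\{T,\frac{\Delta}{\Pi(t)}\Big\}\,dt .$$
We have $\omega(\varepsilon)=1$ for $\varepsilon\ge1$, and $\Psi(T)=T$ for $T\le\Delta$. Otherwise,
$$\omega(\varepsilon)=\varepsilon\sum_{j=0}^{k-1}\frac{\log^j(1/\varepsilon)}{j!},\qquad \Psi(T)=\Delta\sum_{j=0}^{k}\frac{\log^j(T/\Delta)}{j!}.\tag{2}$$
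Indeed, $-\log\Pi(t)$ has a Gamma law for uniform $t$, and $\Psi(T)=\int_0^T\omega(\Delta/u)\,du$.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, for all $n,T\ge1$,*
$$c\,\omega(\Delta/n)\le p_n\le C\,\omega(\Delta/n),\qquad c\,\Psi(T)\le\frac{R(T)}{\beta-\alpha}\le C\,\Psi(T).$$
*The constant $C$ depends only on $N$ and $\eta$. The constant $c>0$ depends only on $\eta$ and the $k$-dimensional cone $K_1$.*

The proof is in Appendices A.2 and A.3. Membership in a positive hull is scale invariant, so we may shrink a query by a factor $\sqrt d$. Its irrelevant coordinates then lie near the origin, where they are easy to surround. In exchange, its $k$ relevant coordinates lie within $d^{-1/2}$ of the apex of their cone. A sample falls that close with probability about $d^{-k/2}$, and about $d$ such samples are needed. For the lower bound, we show that with fewer samples, the slices of the hull in the irrelevant directions have too little volume.

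By exchangeability, the hulls have $(n+1)p_n$ expected vertices in total after $n+1$ rounds. For $n\ge\Delta$, this is of order $d^{1+k/2}(1+\log(n/\Delta))^{k-1}$.

**Corollary 3.2.** *Let $X$ be any centered vector with a log-concave density, and let $q=X/\|X\|$. For the Voronoi partition of any $2\le N\le d$ distinct unit seeds,*
$$R(T)\le C_N(\beta-\alpha)\,d^{(N+1)/2}(1+\log T)^{N-1},$$
*where $C_N$ depends only on $N$.*

*Proof.* An invertible linear map commutes with positive hulls. It also preserves Assumption 2.1, with the same $k$ and $N$. We may therefore take $X$ isotropic and apply Theorem 3.1 with $k\le N-1$. ∎

For example, let $X$ be uniform on $[-1,1]^d$ and let $N$ be fixed. With Euclidean hulls, CHC calls the expert in nearly all of the first $2^d$ rounds, because even the hull of all past points has negligible volume (Dyer et al., 1992). Normalizing the same points, with the same labels, makes the regret polynomial in $d$.

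### 3.2 Exact Asymptotics for Uniform Queries

Let $\mu$ be uniform, so that $X$ can be taken standard Gaussian. Fix $N\ge2$ affinely independent unit seeds, and embed them in $\mathbb R^d$ for all large $d$. Let $k=N-1$, and let $J$ be $k!$ times the $k$-dimensional volume of their convex hull. For $x$ with label $i$, define
$$B_k=\frac{1}{(k(k+2))^{k/2}\,\mathbb E g_+^k},\qquad \tau^*(x)=\frac{k!\,B_k\,(2\pi)^{k/2}J\,\Delta}{\prod_{j\ne i}\langle x,s_i-s_j\rangle}.$$

**Theorem 3.3.** *For the Voronoi partition of these seeds, as $d\to\infty$:*

*(a) $\tau(X)/\tau^*(X)\to1$ in probability.*

*(b) Uniformly in $T\ge1$, $R(T)=(1+o(1))(\beta-\alpha)\,\mathbb E\min\{T,\tau^*(X)\}$.*

*(c) If also $T/\Delta\to\infty$, at any rate, then*
$$R(T)\sim(\beta-\alpha)\,N B_{N-1}\;d^{(N+1)/2}\log^{N-1}\!\Big(\frac{T}{d^{(N+1)/2}}\Big).$$

The constant in (c) does not depend on the seeds. We have $B_1=\sqrt{2\pi/3}$, in agreement with Kabluchko (2021), and $B_2=1/4$.

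The proof, in Appendix A.4, rewrites hull membership as the event that a random subspace meets a certain cone. The statistical dimension of that cone is governed by a convex problem in only $k$ variables.

### 3.3 A Growing Number of Labels

For $\sigma>0$, define
$$h(\sigma)=-\min_{\lambda\in\mathbb R}\Big\{\frac{\lambda^2}{2}+\log\Phi(\sigma-\lambda)\Big\},\qquad L=\min_{\sigma>0}\Big\{\frac{d\sigma^2}{4\log N}+Nh(\sigma)\Big\}.$$

**Theorem 3.4.** *Let $\mu$ be uniform, and consider the Voronoi partition of $N\le d$ pairwise equidistant unit seeds. As $N\to\infty$, with $d\ge N$ arbitrary,*
$$\frac{\log\tau(q)}{L}\to1\quad\text{in probability.}$$
*Hence, for fixed $\varepsilon>0$, the ratio $R(T)/((\beta-\alpha)T)$ tends to $1$ if $T\le e^{(1-\varepsilon)L}$, and to $0$ if $T\ge e^{(1+\varepsilon)L}$. With $\varrho=d/(N\log N)$,*
$$L\sim\frac N2\log\varrho\ \ \text{ if }\varrho\to\infty,\qquad\quad L\sim\frac{d\log(1/\varrho)}{2\log N}\ \ \text{ if }\varrho\to0 .$$
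*In all cases $L\le(1+o(1))\frac{d\log\log N}{2\log N}=o(d)$. For $N=d$, we have $L\sim\frac{d\log\log d}{2\log d}$.*

The proof is in Appendix A.5. The parameter $\sigma$ is the winning score of the query after shrinking. The first term of $L$ is the cost of reaching the shrunken query, and the second is the cost of keeping the other scores below $\sigma$.

## 4 CONCLUSION

For a fixed number of labels, irrelevant dimensions cost CHC only a polynomial factor on the sphere. Each additional affinely independent seed multiplies the learning time by order $\sqrt d$, and this exponent is the same for all isotropic log-concave laws. Two questions remain open. We have not determined whether the constant $B_k$ extends beyond Gaussian vectors, and our result for growing $N$ covers only equidistant seeds.

## A PROOFS OF SECTION 3

Constants $c,C$ may change from line to line. They never depend on $d$, $n$ or $T$.

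### A.1 Learning Time and Depth

Let $K$ be one of the cones, and let $x=(z,y)$ with $z$ interior to $K$. Define the depth
$$D(x)=\inf\big\{\mathbb P(Z\in K,\ \langle w,X\rangle\ge0):\ w\in\mathbb R^d,\ \langle w,x\rangle\ge0\big\}.$$

**Proposition A.1** (Hayakawa et al., 2021, Theorem 14). *Consider a probability law on $\mathbb R^r$. If every closed halfspace containing a point has probability at least $a>0$, then the convex hull of $\lceil3r/a\rceil$ independent samples contains that point with probability at least $1/2$.*

**Lemma A.2.** *We have $\mathbb P(\tau(x)\le n)\le nD(x)$ and $\mathbb E\,\tau(x)^2\le C\,(d/D(x))^2$, with $C$ universal.*

*Proof.* If $\tau(x)\le n$ and $\langle w,x\rangle\ge0$, then some $l\le n$ has $Z_l\in K$ and $\langle w,X_l\rangle\ge0$. A union bound gives the first claim.

For the second, write $D=D(x)$ and $p=\mathbb P(Z\in K)\ge D$. Choose a linear form $a$ that is positive on $K\setminus\{0\}$. The map $(z',y')\mapsto(z',y')/a(z')$ sends positive hulls to convex hulls in an affine hyperplane. Every halfspace of this hyperplane is the trace of a homogeneous halfspace.

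We can therefore apply Proposition A.1 to the law conditioned on $Z\in K$, with depth $D/p$. A group of $\lceil3(d-1)p/D\rceil\le3dp/D$ samples from the cell captures $x$ with probability at least $1/2$. At most two independent groups are needed on average, and each sample from the cell takes $1/p$ rounds on average. Thus $\mathbb E\tau(x)\le6d/D$.

By Markov's inequality, each block of $b=\lceil12d/D\rceil$ rounds captures $x$ with probability at least $1/2$. Hence $\mathbb P(\tau(x)>jb)\le2^{-j}$ for all $j$, which bounds the second moment. ∎

The next estimate uses a centrally symmetric region, as in the Macbeath region method of Bárány and Larman (1988).

**Lemma A.3.** *Let $u_1,\dots,u_k\in K$ be linearly independent, and let $z=\sum_jt_ju_j$ with all $t_j>0$. Put $H=\sum_jt_j\|u_j\|+\|y\|$. Under Assumption 2.2(i),*
$$D(z,y)\ge c\,|\det(u_1,\dots,u_k)|\,\Pi(t)\,H^{-k},\qquad c=c(k,\eta).$$

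*Proof.* Take $w$ with $\langle w,x\rangle\ge0$, and write $w=(a,b\xi)$ with $b\in\mathbb R$ and $\xi$ a unit vector. Set $r=\eta/(4H)$, and consider the parallelepiped
$$\Big\{\sum_jv_ju_j:\ 0\le v_j\le2rt_j\Big\}\times\Big[r\langle y,\xi\rangle-\frac\eta4,\ r\langle y,\xi\rangle+\frac\eta4\Big].$$
It lies in $K\times\mathbb R$ and in the ball of radius $\eta$, where $f_\xi\ge\eta$. Its center $r(z,\langle y,\xi\rangle)$ belongs to the halfspace $\{\langle(a,b),\cdot\rangle\ge0\}$. By symmetry, this halfspace contains at least half of it. Its volume is $\frac\eta2(2r)^k|\det(u_1,\dots,u_k)|\,\Pi(t)$, which gives the claim. ∎

We record three elementary facts.

*Moments.* Let $\rho(y)=1+\|y\|/\sqrt m$. Jensen's inequality gives $\rho(y)^{2k}\le4^k\big(1+\frac1m\sum_jy_j^{2k}\big)$. Applying Assumption 2.2(i) to each coordinate direction, we obtain for a.e. $z$
$$\int\rho(y)^{2k}f(z,y)\,dy\le Ce^{-\eta\|z\|/2},\qquad \int f(z,y)\,dy\ge\eta^2\ \text{ if }\|z\|\le\eta/2.\tag{3}$$

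*Tails.* Let $G\ge0$ be nonincreasing in each coordinate. Then $\int_{[0,j]^k}G\le j^k\int_{[0,1]^k}G$ for $j\ge1$. So for $b>0$ and every integer $A\ge0$,
$$\int_{\mathbb R_+^k\setminus[0,A]^k}G(t)e^{-b\|t\|}dt\le\Big(\sum_{j\ge A}(j+1)^ke^{-bj}\Big)\int_{[0,1]^k}G.\tag{4}$$

*Scaling.* By (2), $\omega(\varepsilon)/\varepsilon$ is nonincreasing. It follows that
$$\int_{[0,1]^k}\min\Big\{1,\frac{\varepsilon^2}{\Pi(t)^2}\Big\}dt=\int_0^1\omega(\varepsilon/\sqrt u)\,du\le2\,\omega(\varepsilon).\tag{5}$$

### A.2 Proof of Theorem 3.1: Upper Bound

Intersect each $K_i$ with the coordinate orthants, and triangulate the full-dimensional pieces without adding rays. The number of resulting simplicial cones is bounded in terms of $N$.

Fix one of them, with unit generators $u_j$, and let $J_0=|\det(u_1,\dots,u_k)|\le1$. The generators have nonnegative inner products, so $z=\sum_jt_ju_j$ satisfies $\|z\|\ge\|t\|$ for $t\ge0$. In Lemma A.3, we have $H\le\sqrt d\,(1+\|t\|)\rho(y)$.

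Let $\varepsilon=\Delta/n$. Lemmas A.2 and A.3 and Markov's inequality give
$$\mathbb P(\tau(z,y)>n)\le C(1+\|t\|)^{2k}\rho(y)^{2k}\min\Big\{1,\frac{\varepsilon^2}{J_0^2\,\Pi(t)^2}\Big\}.$$
Integrate against $f$, using $dz=J_0\,dt$. By (3), (4) and (5), the contribution of this cone to $p_n$ is at most
$$CJ_0\int_{\mathbb R_+^k}\min\Big\{1,\frac{\varepsilon^2}{J_0^2\,\Pi(t)^2}\Big\}e^{-\eta\|t\|/4}dt\le CJ_0\,\omega(\varepsilon/J_0)\le C\,\omega(\varepsilon).$$
Summing over the cones proves the upper bound on $p_n$.

With the convention $\omega(\Delta/0)=1$,
$$\sum_{n=0}^{T-1}\omega(\Delta/n)=\int_{[0,1]^k}\min\{T,\lceil\Delta/\Pi(t)\rceil\}\,dt\in[\Psi(T),2\Psi(T)].$$
By (1), each bound on $p_n$ therefore implies the corresponding regret bound. ∎

### A.3 Proof of Theorem 3.1: Lower Bound

The depth bound of Lemma A.2 would lose a factor $d$ here. We use instead a classical volume estimate, in the style of Gluskin (1989) and Ball and Pajor (1990). Let $\psi(u)=-\log\mathbb P(|g|\le u)$.

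**Lemma A.4.** *For finitely many $v_l\in\mathbb R^m$ and any $M>0$, the polytope $P=\operatorname{conv}\{\pm v_l\}$ satisfies*
$$\operatorname{vol}(P)\le\Big(\frac{\sqrt{2\pi}\,e}{M}\Big)^me^W,\qquad W=\sum_l\psi\Big(\frac{m}{M\|v_l\|}\Big).$$

*Proof.* We may assume that $P$ is full-dimensional. Its polar $P^\circ$ is the intersection of the slabs $\{|\langle v_l,\cdot\rangle|\le1\}$. By Šidák's inequality, the centered Gaussian measure of such an intersection is at least the product of the measures of the slabs. With covariance $(M/m)^2I$, this product is $e^{-W}$. Bounding the Gaussian density by its maximum gives
$$\operatorname{vol}(P^\circ)\ge(\sqrt{2\pi}M/m)^me^{-W}.$$
The Blaschke–Santaló inequality gives $\operatorname{vol}(P)\operatorname{vol}(P^\circ)\le(2\pi e/m)^m$, and the claim follows. ∎

**Step 1: one slice of the hull.** Let $K=K_1$. Fix an interior point $z$ with $\|z\|\le\eta/2$ at which (3) holds. Let $a$ be a linear form that is positive on $K\setminus\{0\}$ and has $a(z)=1$. Put $V(a)=\operatorname{vol}(K\cap\{a\le1\})$. We claim that
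$$nV(a)\le c\Delta\quad\Longrightarrow\quad\int\mathbb P(\tau(z,y)>n)f(z,y)\,dy\ge\frac{\eta^2}4.\tag{6}$$

For each $l\le n$ with $Z_l\in K$, set $v_l=Y_l/a(Z_l)$, and let $P=\operatorname{conv}\{\pm v_l\}$. Suppose $(z,y)=\sum_l\lambda_lX_l$ over these indices, with $\lambda_l\ge0$. Then $\sum_l\lambda_la(Z_l)=1$, so $y\in P$. Thus $\tau(z,y)>n$ for every $y\notin P$.

Apply Lemma A.4 with $M=2\sqrt{2\pi}\,e^2\eta^{-k-3}$. On the event $\{W\le m\}$, Assumption 2.2(ii) gives
$$\int_Pf(z,y)\,dy\le\eta^{-k-m}(\eta^{k+3}/2)^m\le\eta^2/2 .$$
By (3), the complement of $P$ then carries mass at least $\eta^2/2$. It remains to show that $\mathbb P(W\le m)\ge1/2$.

Let $\zeta(u)=\min\{u^{-1/2},u^{-k-1}\}$. The function $\psi$ is decreasing, grows logarithmically at $0$, and has Gaussian decay at infinity. Hence $\psi(u/\rho)\le C\rho^{k+1}\zeta(u)$ for all $\rho\ge1$. Using $\|Y\|\le\sqrt m\,\rho(Y)$, the inequality $k+1\le2k$, and (3), we get
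$$\mathbb EW\le Cn\int_K\zeta\Big(\frac{\sqrt m\,a(z')}{M}\Big)dz'=CnV(a)\Big(\frac M{\sqrt m}\Big)^k\int_0^\infty\zeta(u)\,ku^{k-1}du .$$
The last integral is finite, and $m\ge d/(k+1)$. So $\mathbb EW\le m/2$ whenever $nV(a)\le c\Delta$ with $c$ small enough. Markov's inequality proves (6).

**Step 2: many slices.** Choose a flag of faces $\{0\}=F_0\subset F_1\subset\dots\subset F_k=K$, with $\dim F_j=j$. Choose $u_j\in F_j\setminus F_{j-1}$ with $\sum_j\|u_j\|\le\eta/2$. Let $\ell_j$ be a linear form that is nonnegative on $K$ and whose zero set in $K$ is $F_{j-1}$.

Then $\ell_j(u_i)=0$ for $i<j$, and $\ell_j(u_i)>0$ for $i\ge j$. In particular, both families are linearly independent. If $z=\sum_jt_ju_j$ with $1\ge t_1\ge\dots\ge t_k>0$, then $0<\ell_j(z)\le Ct_j$.

For such $z$, take $a=\frac1k\sum_j\ell_j/\ell_j(z)$. The cap $K\cap\{a\le1\}$ lies in the parallelepiped $\{0\le\ell_j\le k\ell_j(z)\text{ for all }j\}$, so $V(a)\le C\,\Pi(t)$. Hence (6) applies to almost every ordered $t$ with $\Pi(t)<c\Delta/n$. These $t$ form a set of volume $\omega(c\Delta/n)/k!$. Integrating (6) over the corresponding $z$ gives $p_n\ge c\,\omega(\Delta/n)$. ∎

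### A.4 Proof of Theorem 3.3

The statistical dimension of a closed convex cone $\mathcal K$ is $\delta=\mathbb E\operatorname{dist}(\mathbf g,\mathcal K^\circ)^2$, where $\mathbf g$ is a standard Gaussian vector and $\mathcal K^\circ$ is the polar cone.

**Proposition A.5** (Amelunxen et al., 2014, Theorem 7.1). *Let $\Gamma$ be a standard Gaussian matrix with $m$ rows. For $v>0$, put $\epsilon=4\exp\big(-v^2/(8(\delta+v))\big)$. The probability that $\ker\Gamma\cap\mathcal K\ne\{0\}$ is at most $\epsilon$ if $m\ge\delta+v$, and at least $1-\epsilon$ if $m\le\delta-v$.*

Fix a label $i$. Use the margins $t=(\langle x,s_i-s_j\rangle)_{j\ne i}$ as coordinates on $\mathbb R^k$, so that $K_i=\mathbb R_+^k$. This change of coordinates has Jacobian $J$. The margins $U_l$ of $X_l$ therefore have a fixed Gaussian density $\phi$, with maximum $\phi_0=\phi(0)=(2\pi)^{-k/2}/J$. In this notation,
$$\tau^*(t)=\frac{k!B_k\Delta}{\phi_0\,\Pi(t)}.$$

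Fix $A,\theta>0$, and take any sequence $t=t^{(d)}\in(0,A]^k$. Let $n=\lfloor\theta\tau^*(t)\rfloor$. We study $\tau=\tau(t,Y)$, with $Y$ an independent standard Gaussian vector.

**Step 1: a random subspace.** Let $I=\{l\le n:U_l\in(0,\infty)^k\}$, and define
$$\mathcal K=\Big\{(\lambda_0,(\lambda_l)_{l\in I})\ge0:\ \sum_{l\in I}\lambda_lU_l=\lambda_0t\Big\}.$$
Every nonzero point of $\mathcal K$ has $\lambda_0>0$. So, almost surely, $\tau\le n$ if and only if $\mathcal K$ meets the kernel of $\Gamma=[-Y,(Y_l)_{l\in I}]$ nontrivially. Given the margins, $\Gamma$ is standard Gaussian with $m$ rows.

The polar of $\mathcal K$ is the sum of the nonpositive orthant and the row space of the equations. Consequently,
$$\operatorname{dist}(\mathbf g,\mathcal K^\circ)^2=\min_{a\in\mathbb R^k}F(a),\qquad F(a)=(g_0+\langle a,t\rangle)_+^2+\sum_{l\in I}(g_l-\langle a,U_l\rangle)_+^2 .$$

**Step 2: the statistical dimension.** Substitute $a_j=\sqrt m\,b_j/t_j$, with $b\in(0,\infty)^k$ fixed. Then every $a_j\to\infty$. Averaging over the margins and $\mathbf g$, the sum in $F$ has expectation
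$$\frac n{\Pi(a)}\int_{\mathbb R_+^k}\mathbb E\Big(g-\sum_jv_j\Big)_+^2\,\phi\Big(\frac{v_1}{a_1},\dots,\frac{v_k}{a_k}\Big)dv\ \sim\ \frac{n\phi_0}{\Pi(a)}\cdot\frac{2\,\mathbb Eg_+^{k+2}}{(k+2)!},$$
by dominated convergence. Here $n\phi_0/\Pi(a)\sim\theta\,k!B_k\,m/\Pi(b)$ and $\mathbb Eg_+^{k+2}=(k+1)\mathbb Eg_+^k$.

Writing the condition $l\in I$ as an indicator, the sum has $n$ i.i.d. terms. The same computation with fourth powers shows that its variance is $O(m)$. Thus, in probability,
$$\frac{F(a)}m\to F_\infty(b)=\Big(\sum_jb_j\Big)^2+\frac{2\theta}{(k+2)(k(k+2))^{k/2}\,\Pi(b)}.$$

By the AM–GM inequality, a minimizer of $F_\infty$ has equal coordinates. With $b_j=v/\sqrt{k(k+2)}$, we get $F_\infty=(kv^2+2\theta v^{-k})/(k+2)$. So the minimizer $b^*$ is unique, and the minimum is $\theta^{2/(k+2)}$.

For convex functions on an open convex set, pointwise convergence in probability implies uniform convergence in probability on compact subsets (Pollard, 1991). Apply this on a small ball around $b^*$. On its boundary, $F_\infty$ exceeds $F_\infty(b^*)$. Since $F$ is convex on all of $\mathbb R^k$, its global minimum is attained inside the ball with probability tending to one. Hence $\min F/m\to\theta^{2/(k+2)}$ in probability.

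Given the margins, $\operatorname{dist}(\mathbf g,\mathcal K^\circ)$ is $1$-Lipschitz in $\mathbf g$, so its variance is at most $1$. It therefore differs from $\sqrt\delta$ by a quantity that is bounded in probability. We conclude that $\delta/m\to\theta^{2/(k+2)}$ in probability.

Proposition A.5 now shows that $\mathbb P(\tau\le n)$ tends to $0$ if $\theta<1$, and to $1$ if $\theta>1$. The sequence $t^{(d)}$ was arbitrary, so $\tau/\tau^*\to1$ in probability, uniformly over $t\in(0,A]^k$. Letting $A\to\infty$ proves (a).

**Step 3: regret.** Lemmas A.2 and A.3 give $\mathbb E(\tau/\tau^*)^2\le C(1+\|t\|)^{2k}$, where $C$ may depend on the seeds. Let $e_d(t)=\mathbb E|\tau/\tau^*-1|$. By uniform integrability, $e_d\to0$ uniformly on each $(0,A]^k$. Moreover, $e_d(t)\le C(1+\|t\|)^k$ for all $t$.

Put $G(t)=\min\{T,\tau^*(t)\}$. We have
$$|\min\{T,\tau\}-G(t)|\le|\tau/\tau^*-1|\,G(t).$$
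So the contribution of cell $i$ to $\mathbb E\min\{T,\tau\}$ differs from $\int_{\mathbb R_+^k}G\phi$ by at most $\int_{\mathbb R_+^k}e_dG\phi$. The part of this error over $(0,A]^k$ is $o(1)\int G\phi$. By (4), the remainder is at most $\epsilon_A\int_{[0,1]^k}G\le C\epsilon_A\int G\phi$, where $\epsilon_A\to0$ as $A\to\infty$, independently of $d$ and $T$. This proves (b).

Finally, suppose $T/\Delta\to\infty$. For every fixed $A>0$, rescaling and (2) give
$$\phi_0\int_{[0,A]^k}G\sim B_k\,\Delta\log^k(T/\Delta).$$
Taking $A$ small and using the continuity of $\phi$ at $0$ gives this asymptotic as a lower bound for $\int G\phi$. Taking $A$ large and using $\phi\le\phi_0$ with (4) gives it as an upper bound. Summing over the $N$ cells proves (c). ∎

### A.5 Proof of Theorem 3.4

The partition depends only on the directions of the differences $s_i-s_j$. After a rotation, we may therefore take the seeds to be the first $N$ coordinate vectors. Let $X$ be standard Gaussian and $k=N-1$. We use the function $\lambda(\sigma)$ and the laws $\nu_\sigma$ of Lemma B.1.

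Let $\sigma$ attain the minimum defining $L$. Put $\lambda=\lambda(\sigma)$ and $Q=d\sigma^2/(4\log N)$. Since $h'=-\lambda$, the first-order condition gives
$$L=Q+Nh(\sigma),\qquad N\lambda\sigma=2Q.\tag{7}$$
We also have
$$L\ge cN/\log N,\qquad \log d+\log_+(1/\sigma)=o(L).\tag{8}$$
If $\sigma\ge1$, this follows from $L\ge d/(4\log N)$. If $\sigma<1$, Lemma B.1 gives $L\ge cN(1+\log(1/\sigma))$, while (7) and $\lambda\sigma\le1$ give $d\sigma^2\le2N\log N$. Together these imply (8).

**Step 1: typical queries.** Fix $\varepsilon\in(0,1/4)$ and let $a=\sqrt{2\log N}$. Let $x$ be a standard Gaussian query, relabeled so that its label is $1$. Write
$$t_j=x_1-x_j\ \ (2\le j\le N),\qquad \bar t=\frac1k\sum_{j=2}^Nt_j,\qquad S=\sum_{j=2}^dx_j^2 .$$
With probability tending to one:

(i) $x_1\sim a$, $\bar t\sim a$ and $S\sim d$;

(ii) every $t_j\ge1/N$;

(iii) at most $N^{1-\varepsilon^2/8}$ indices have $t_j<(1-\varepsilon)a$.

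The first two properties follow from the law of large numbers and standard facts on Gaussian maxima, whose top gap is of order $1/a$. For (iii), any such index has $x_j>\varepsilon a/2$. The expected number of these indices is at most $N^{1-\varepsilon^2/4}$, and Markov's inequality applies.

We fix such an $x$ and estimate its depth.

**Step 2: upper bound on the depth.** Let $r=k\lambda\bar t/S$, and define
$$w_1=-k\lambda,\qquad w_j=rx_j+\lambda\ \ (2\le j\le N),\qquad w_j=rx_j\ \ (j>N).$$
Then $\langle w,x\rangle=rS-k\lambda\bar t=0$. Bound the indicator of $\{\langle w,X\rangle\ge0\}$ by $e^{\langle w,X\rangle}$, and condition on the first coordinate $g$ of $X$. This gives
$$D(x)\le\exp\Big(\frac12\sum_{j\ge2}w_j^2\Big)\ \mathbb E\Big[e^{-k\lambda g}\prod_{j=2}^N\Phi(g-w_j)\Big].$$
The function $\log\Phi$ is concave and has slope $\lambda$ at $\sigma-\lambda$. Hence
$$\log\Phi(g-w_j)\le\log\Phi(\sigma-\lambda)+\lambda(g-rx_j-\sigma).$$
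After substitution, the terms in $g$ cancel, and so do the terms in $\sum_{j=2}^Nx_j$. We obtain
$$\log D(x)\le r^2S/2-kh(\sigma)-k\lambda\sigma .$$
By (7) and (i), $r^2S/2\sim Q$ and $k\lambda\sigma\sim2Q$. Thus $\log D(x)\le-(1-o(1))L$.

**Step 3: lower bound on the depth.** We construct a log-concave law inside the cell whose mean is a positive multiple of $x$. Now set
$$r=\frac{\sigma}{(1-2\varepsilon)a},\qquad \sigma_j=\min\Big\{\sigma,\ r\Big(t_j-\frac1{2N}\Big)\Big\}\quad(2\le j\le N).$$
For large $N$, we have $\sigma_j=\sigma$ except at the indices counted in (iii). At those indices, (ii) gives $\sigma_j\ge\sigma/N^2$.

Let $V=rx+W$, where $W$ has independent centered coordinates:

- $W_1$ is uniform on $[-r/(2N),r/(2N)]$;
- $W_j\sim\nu_{\sigma_j}$ for $2\le j\le N$;
- $W_j$ is standard normal for $j>N$.

Then $V$ is log-concave with mean $rx$. It always has label $1$, since $V_j\le rx_1-r/(2N)\le V_1$ for $2\le j\le N$.

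Let $\Lambda$ be the log-likelihood ratio of the law of $V$ with respect to that of $X$, evaluated at $V$. By Lemma B.1(a),
$$\Lambda=\log\frac{\sqrt{2\pi}N}{r}+\frac{V_1^2}2+\frac{r^2S}2+\sum_{j=2}^Nh(\sigma_j)+\Xi,\qquad \Xi=\sum_{j=2}^drx_jW_j+\sum_{j=2}^N\lambda(\sigma_j)W_j .$$
We bound these terms in turn.

- The first term is at most $o(L)$, by (8).
- The second is $O(\sigma^2)=O(Q\log N/d)=o(L)$.
- The third is $(1+o(1))\,Q/(1-2\varepsilon)^2$.
- By Lemma B.1(c) and (8), the fourth is at most $Nh(\sigma)+2N^{1-\varepsilon^2/8}\log N=Nh(\sigma)+o(L)$.
- The last term is centered. By Lemma B.1(b), (7) and (8),
$$\operatorname{Var}\Xi\le2r^2S+2\big(N\lambda\sigma+N^{1-\varepsilon^2/8}\big)=O(L).$$

Chebyshev's inequality gives $\mathbb P(\Lambda\le\Lambda_0)\ge0.9$ for some $\Lambda_0=((1-2\varepsilon)^{-2}+o(1))L$.

A real log-concave variable is at least its mean with probability at least $1/e$ (Grünbaum's inequality; Lovász and Vempala, 2007, Lemma 5.4). So $\langle w,x\rangle\ge0$ implies $\mathbb P(\langle w,V\rangle\ge0)\ge1/e$. Changing measure,
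$$\mathbb P(X\text{ has label }1,\ \langle w,X\rangle\ge0)\ge\mathbb E\big[e^{-\Lambda}\mathbf 1\{\langle w,V\rangle\ge0\}\big]\ge(e^{-1}-0.1)\,e^{-\Lambda_0}.$$
This holds for every such $w$, so it bounds $D(x)$ from below.

**Step 4: conclusion.** Since $\varepsilon$ is arbitrary, $\log(1/D(X))/L\to1$ in probability. Lemma A.2 and $\log d=o(L)$ then give $\log\tau/L\to1$ in probability. The statements on regret follow from (1).

For the asymptotics of $L$, write $L=N\min_\sigma\{\varrho\sigma^2/4+h(\sigma)\}$ and use Lemma B.1(c).

If $\varrho\to\infty$, the choice $\sigma=\varrho^{-1/2}$ gives the value $\frac12\log\varrho+O(1)$. The bound $h(\sigma)\ge\log(1/\sigma)-C$ shows that this is optimal.

If $\varrho\to0$, the choice $\sigma^2=2(1+\varepsilon)\log(1/\varrho)$ makes $h(\sigma)=o(\varrho)$. On the other hand, any $\sigma^2\le2(1-\varepsilon)\log(1/\varrho)$ has $h(\sigma)\ge\varrho^{1-\varepsilon+o(1)}$. The minimum is therefore asymptotic to $\frac\varrho2\log(1/\varrho)$.

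Finally, $N\le d$ gives $L\le d\min_\sigma\{\sigma^2/(4\log N)+h(\sigma)\}$. The previous case, with $1/\log N$ in place of $\varrho$, yields the general upper bound. ∎

## B GAUSSIAN TOOLS

**Lemma B.1.** *For each $\sigma>0$, the minimum defining $h(\sigma)$ is attained at a point $\lambda=\lambda(\sigma)>0$ with $\lambda=\varphi(\sigma-\lambda)/\Phi(\sigma-\lambda)$. Moreover:*

*(a) The function $\varphi(w)e^{\lambda w+h(\sigma)}\mathbf 1\{w\le\sigma\}$ is the density of a centered log-concave law $\nu_\sigma$.*

*(b) We have $\operatorname{Var}\nu_\sigma\le1$ and $\lambda^2\operatorname{Var}\nu_\sigma\le\lambda\sigma\le1$.*

*(c) The function $h$ is positive and $h'=-\lambda$. For $\sigma'\le\sigma$, $h(\sigma')\le h(\sigma)+\log(\sigma/\sigma')$. For $\sigma\le1$, $h(\sigma)=\log(1/\sigma)+O(1)$. As $\sigma\to\infty$, $\log h(\sigma)\sim-\sigma^2/2$.*

*Proof.* For $u\in\mathbb R$, set $\lambda=\varphi(u)/\Phi(u)$ and $\sigma=u+\lambda$. Let $W$ be $\lambda+g$ conditioned on $g\le u$. The formulas for truncated normal moments give
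$$\mathbb EW=0,\qquad \operatorname{Var}W=1-\lambda\sigma=\frac{d\sigma}{du}.$$
Since $W\le\sigma$ and $\operatorname{Var}W>0$, we have $0<\sigma<1/\lambda$. It follows that $u\mapsto\sigma$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$.

The function minimized in the definition of $h$ is $\lambda'\mapsto\log\mathbb E[e^{\lambda'g}\mathbf 1\{g\le\sigma\}]$. It is convex, and $\lambda$ is a stationary point. So $h(\sigma)=-\lambda^2/2-\log\Phi(u)$, and the law of $W$ has the density in (a).

The variable $\sigma-W$ is nonnegative and log-concave, with mean $\sigma$. The second moment of such a variable is at most twice its squared mean, so $\operatorname{Var}W\le\sigma^2$. This proves (b), and also shows that $1-\sigma^2\le\lambda\sigma\le1$.

Differentiation gives $h'=-\lambda$. Integrating the bounds on $\lambda\sigma$ gives both logarithmic estimates in (c). As $u\to\infty$, we have $\sigma-u\to0$ and $h(\sigma)\sim1-\Phi(u)$. This gives the last asymptotic. Since $h$ decreases to $0$, it is positive. ∎
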